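\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\title[Relaxation rates for sweeping processes]{Sharp relaxation rates for switched perturbations of integro-differential prox-regular sweeping processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Solutions of a convexified integro-differential sweeping process can be approximated by solutions of the original process. We determine the speed of this approximation when the perturbation consists of finitely many modes and fewer than $N$ switchings are allowed. For prox-regular moving sets of class $C^{1,\alpha}$ in a Hilbert space the error is $O(N^{-(1+\alpha)/2})$, and for every $\alpha\in[0,1]$ this order is attained by a fixed convex set in $\R^3$. In the plane smoothness plays no role: a prox-regular set which is the closure of its interior has the rate $1/N$ for all data if and only if it has no cusp.
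\end{abstract}

\keywords{Sweeping process, prox-regular set, Lipschitz multimapping, Volterra integral, relaxation, number of switchings}

\maketitle

\section{Introduction}

In the sweeping process of Moreau \cite{Mor},
\[
 -\dot x(t)\in N_{C(t)}(x(t)),\qquad x(T_0)=x_0\in C(T_0),
\]
a normal reaction keeps a point inside a set $C(t)$ which moves in a Hilbert space $H$ during a time interval $I=[T_0,T]$. Edmond and Thibault \cite{ET} treated prox-regular sets with a controlled Lipschitz perturbation and proved a relaxation theorem. Bouach, Haddad and Thibault \cite{BHT} added a memory term of Volterra type. Haddad, Gaouir and Thibault \cite{HGT} then solved the inclusion
\begin{equation}\label{eq-P}
 \begin{cases}
 -\dot x(t)\in N_{C(t)}(x(t))+f_1(t,x(t))+\int_{T_0}^t f_2(t,s,x(s))\,ds+F(t,x(t)),\\
 x(T_0)=x_0,
 \end{cases}
\end{equation}
for a Lipschitz multimapping $F(t,\cdot)$ with nonconvex values. A Filippov theorem for one-sided Lipschitz perturbations has since been obtained by Jourani, Narv\'aez and Vilches \cite{JNV}.

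The paper \cite{HGT} ends with a density property, deduced by the methods of \cite{Tol,CS}. Every \emph{relaxed solution}, that is, every solution of \eqref{eq-P} with $\overline{\mathrm{co}}\,F$ in place of $F$, is a uniform limit of solutions of \eqref{eq-P}. We ask how many switchings this approximation costs. Let $F=\{g_1,\dots,g_m\}$, and let $\mathcal E_N$ be the largest distance from a relaxed solution to the set of solutions with fewer than $N$ switchings between the modes $g_i$. For ordinary differential equations $\mathcal E_N=O(1/N)$. This estimate underlies the rounding methods of mixed-integer optimal control; see Sager, Bock and Diehl \cite{SBD}, and \cite{KMU} for later developments. In \eqref{eq-P} the reaction can turn small oscillations into a drift, and the answer depends on the geometry of $C(t)$.
\begin{enumerate}
\item[(i)] For sets of class $C^{1,\alpha}$ one has $\mathcal E_N=O(N^{-(1+\alpha)/2})$, where $\alpha=0$ stands for arbitrary prox-regular sets (Theorem \ref{theor-main}(a)).
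\item[(ii)] For each $\alpha\in[0,1]$ this order is attained by a fixed convex set of $\R^3$ with two modes, however the switching times are chosen (Theorem \ref{theor-sharp}).
\item[(iii)] For planar sets without cusps, in particular for all planar convex sets with interior points, $\mathcal E_N=O(1/N)$ with no smoothness assumption (Theorem \ref{theor-main}(b)). A single cusp destroys this rate (Theorem \ref{theor-cusp}).
\end{enumerate}
Section \ref{sect-prel} contains two geometric lemmas, and the theorems are proved in Section \ref{sect-main}.

The closest earlier results are stability estimates in the uniform norm, which can be combined with any rounding of the relaxed control. The inequality of Tanaka \cite{Tan}, extended to nonconvex sets by Saisho \cite{Sai}, gives the order $N^{-1/2}$ in this way, and we claim no novelty for the upper bound with $\alpha=0$. For polyhedra, the Lipschitz estimate of Dupuis and Ishii \cite{DI} gives the order $1/N$. Lipschitz-type estimates also exist for sufficiently smooth convex sets (see \cite{Kre}), so the interest of (i) lies mainly in the range $0<\alpha<1$. We know of no earlier form of (ii) or (iii).

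Our upper bounds do not go through such a stability estimate. On each time step we choose the \emph{order} of the modes. Sorting them along a normal direction gives a sign to the oscillation, the reverse order gives the opposite sign, and if neither is good enough, an intermediate arrangement cancels the normal error. The flattened quadratic functions used to verify this are related to the special norms of \cite{DI}.

\section{Preliminaries}\label{sect-prel}

Let $H$ be a real separable Hilbert space. We write $B[x,r]$ for a closed ball, $d_S$ for the distance to a set $S$, and $t^\pm:=\max\{\pm t,0\}$. The proximal normal cone to a closed set $S$ at $x$ is $N_S(x)$. Given a real $R>0$, the set $S$ is $R$-prox-regular when
\begin{equation}\label{eq-prox}
 \langle \varsigma,x'-x\rangle\le \frac{\|\varsigma\|}{2R}\|x'-x\|^2
 \quad\text{for all } x,x'\in S,\ \varsigma\in N_S(x).
\end{equation}
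We will use the following standard facts (see \cite{PRT} and \cite[Section 3]{RZ}).

\begin{proposition}\label{prop-prox}
Let $S\subset\R^d$ be $R$-prox-regular. Then the graph of $N_S$ is closed, every boundary point of $S$ has a unit normal, and $d_S(\frac{p+q}2)\le\|p-q\|^2/(2R)$ for all $p,q\in S$.
\end{proposition}

The last inequality is obtained by writing \eqref{eq-prox} at a nearest point to $(p+q)/2$, with $x'=p$ and $x'=q$, and adding.

A point $x$ of a prox-regular set $S\subset\R^2$ will be called a \emph{cusp} if $N_S(x)$ contains a line. A convex set with interior points has no cusp. The next statement is part of the local classification of planar sets with positive reach by Rataj and Zaj\'\i\v cek \cite[Section 6]{RZ} (their types $T^2$ and $T^3$).

\begin{theorem}\label{theor-RZ}
Let $x$ be a cusp of a prox-regular set $S\subset\R^2$, not isolated in $S$. After an isometry sending $x$ to $0$, the set $S$ coincides near $0$ with
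\[
 \{(x_1,x_2):x_1\in A,\ \psi_-(x_1)\le x_2\le\psi_+(x_1)\},
\]
where $A=\,]-r,r[$ or $A=[0,r[$. The functions $\psi_-\le\psi_+$ are Lipschitz, $\psi_-$ is semiconvex, $\psi_+$ is semiconcave, and both vanish at $0$ together with their (one-sided) derivatives.
\end{theorem}

For a differentiable function $G$ put $\mathcal B(X,Y):=G(Y)-G(X)-\langle\nabla G(X),Y-X\rangle$. The following lemma is a H\"older variant of the classical cocoercivity inequality \cite{BH}.

\begin{lemma}\label{lem-coco}
Let $0<\alpha\le1$ and let $G$ be a $C^1$ function on a Hilbert space. Assume that $G+\frac\kappa2\|\cdot\|^2$ is convex for some $\kappa\ge0$ and that $\nabla G$ is $\alpha$-H\"older on bounded sets. For each bounded set there is a constant $K$ such that, for $X,Y$ in this set and $0<r\le1$,
\[
 r\|\nabla G(X)-\nabla G(Y)\|\le \mathcal B(X,Y)+K\big(\|X-Y\|^2+r^{1+\alpha}\big).
\]
\end{lemma}
\begin{proof}
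For any unit vector $v$ we have
\begin{align*}
 G(Y+rv)&\ge G(X)+\langle\nabla G(X),Y+rv-X\rangle-\kappa\|Y-X\|^2-\kappa r^2,\\
 G(Y+rv)&\le G(Y)+r\langle\nabla G(Y),v\rangle+Kr^{1+\alpha}.
\end{align*}
Compare the right-hand sides and take the supremum over $v$.
\end{proof}

In the plane the next lemma takes the place of smoothness. Its main case uses a normal at a boundary point situated between the two points under comparison.

\begin{lemma}\label{lem-plane}
Let $S\subset\R^2$ be $R$-prox-regular and without cusps, and let $S_0\subset S$ be compact. There are $\varepsilon,K>0$ with the following property. Given $p_0,q_0\in S_0$ with $\ell:=\|p_0-q_0\|>0$, there is a vector $\nu$ of norm $0$ or $1$ such that, whenever
\[
 p,q\in S_0,\quad \max\{\|p-p_0\|,\|q-q_0\|,\|w\|\}\le\varepsilon\ell,\quad \xi\in N_S(p),\quad\eta\in N_S(q),
\]
the vector $e:=p-q-w$ and the number $\sigma:=\langle\nu,e\rangle$ satisfy
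\begin{align}
 \langle\eta-\xi,e-\sigma\nu\rangle&\le K(\|\xi\|+\|\eta\|)\ell^2,\label{eq-pl1}\\
 \langle\eta-\xi,e\rangle&\le K(\|\xi\|+\|\eta\|)\ell^2\qquad\text{if }\ \sigma\langle\nu,w\rangle\ge0.\label{eq-pl2}
\end{align}
\end{lemma}
\begin{proof}
Since $S_0$ is compact, $N_S$ has a closed graph and $S$ has no cusp, there is $\delta\in\,]0,1]$ such that
\begin{equation}\label{eq-delta}
 \|n+n'\|\ge2\delta
\end{equation}
for all unit vectors $n\in N_S(q)$, $n'\in N_S(z)$ with $q\in S_0$ and $\|z-q\|\le\delta$. Put
\[
 \varepsilon:=\delta/100,\qquad \ell_0:=\min\{\delta,\varepsilon R\},\qquad K:=2/\ell_0\ge16/R.
\]
If $\ell>\ell_0$, then $\|e\|\le2\ell\le K\ell^2$ and $\nu=0$ is suitable.

Let $\ell\le\ell_0$, and put $o:=(p_0+q_0)/2$ and $\kappa:=\ell^2/R\le\varepsilon\ell$. Our choice of $\nu$ will depend only on $o$ and $\ell$. The assertion is then invariant under the exchange of $(p_0,p,\xi,w)$ with $(q_0,q,\eta,-w)$. Its two inequalities split into a term in $\xi$ and a term in $\eta$, so it suffices to treat $\xi=0$ and $\eta=n$, a unit normal at $q$.

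\emph{Case 1: $B[o,3\varepsilon\ell]$ contains no boundary point of $S$.} This ball meets $S$ by Proposition \ref{prop-prox}, hence lies in $S$. Applying \eqref{eq-prox} at $q$ with $x'=o+3\varepsilon\ell n$ gives $\langle n,o-q\rangle\le-2\varepsilon\ell$. Since
\[
 e=2(o-q)+(p-p_0)+(q-q_0)-w,
\]
we get $\langle n,e\rangle\le0$, and $\nu=0$ is again suitable.

\emph{Case 2: $B[o,3\varepsilon\ell]$ contains a boundary point $z$.} Let $\nu$ be a unit normal at $z$. Choose a unit vector $\tau\perp\nu$ so that
\[
 q=z-s\tau-\beta\nu,\qquad p=z+s'\tau-\beta'\nu,\qquad s\ge0.
\]
By \eqref{eq-prox} at $z$ we have $\beta,\beta'\ge-\kappa$. Moreover $\|p+q-2z\|\le8\varepsilon\ell$, and both $\|p-z\|$ and $\|q-z\|$ differ from $\ell/2$ by at most $4\varepsilon\ell$. Therefore
\[
 |\beta|,|\beta'|\le9\varepsilon\ell,\qquad s,s'\in[\ell/4,3\ell/4].
\]
Let the subscripts $1,2$ denote coordinates in the basis $(\tau,\nu)$. Then $e_2=\sigma$, $0\le e_1\le2\ell$ and $\ell/5\le s'-w_1\le\ell$, and the left side of \eqref{eq-pl1} is $n_1e_1$. By \eqref{eq-prox} at $q$ we have $\langle n,z-q\rangle\le\kappa$, which yields
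\begin{equation}\label{eq-two}
 sn_1+\beta n_2\le\kappa,\qquad
 \langle n,e\rangle\le\kappa+(s'-w_1)n_1-(\beta'+w_2)n_2.
\end{equation}

Suppose $n_2<0$. By \eqref{eq-delta}, $4\delta^2\le2(1+n_2)\le2n_1^2$, so $|n_1|\ge100\varepsilon$. The first inequality in \eqref{eq-two} gives $n_1\le40\varepsilon$, hence $n_1\le-100\varepsilon$. Thus $n_1e_1\le0$, and the second inequality gives $\langle n,e\rangle\le(1-20+10)\varepsilon\ell\le0$.

Suppose $n_2\ge0$. Then $sn_1\le2\kappa$, so $n_1\le8\kappa/\ell$ and $n_1e_1\le16\kappa$, which proves \eqref{eq-pl1}. If $\sigma\le0$, it follows that $\langle n,e\rangle\le16\kappa$. If $\sigma>0$ and $\sigma w_2\ge0$, then $w_2\ge0$, and \eqref{eq-two} gives $\langle n,e\rangle\le10\kappa$. This proves \eqref{eq-pl2}.
\end{proof}

\section{Main Results}\label{sect-main}

\subsection{Hypotheses on the data}

The first three hypotheses are those of \cite{HGT}. We put $Q_\Delta:=\{(t,s)\in I^2:s\le t\}$ and fix $x_0\in C(T_0)$.

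\medskip\noindent
$\mathcal H(C)$. The sets $C(t)$ are nonempty, closed and $R$-prox-regular. For some absolutely continuous function $\upsilon$, one has $|d_{C(t)}(x)-d_{C(s)}(x)|\le|\upsilon(t)-\upsilon(s)|$ for all $x\in H$ and $s,t\in I$.

\medskip\noindent
$\mathcal H(f_1)$. The mapping $f_1$ is measurable in $t$, and $\|f_1(t,x)\|\le\beta_1(t)(1+\|x\|)$ with $\beta_1\in L^1(I)$. For each $r>0$, $f_1(t,\cdot)$ is $L_1^r(t)$-Lipschitz on $B[0,r]$ with $L_1^r\in L^1(I)$.

\medskip\noindent
$\mathcal H(f_2)$. The mapping $f_2$ is measurable in $(t,s)$, and $\|f_2(t,s,x)\|\le\beta_0(t,s)+\beta_2(t)\|x\|$ on $Q_\Delta\times\bigcup_{t'}C(t')$ with $\beta_0\in L^1(Q_\Delta)$, $\beta_2\in L^1(I)$. For each $r>0$, $f_2(t,s,\cdot)$ is $L_2^r(t)$-Lipschitz on $B[0,r]$ with $L_2^r\in L^1(I)$.

\medskip\noindent
$\mathcal H(F)$. One has $F(t,x)=\{g_1(t,x),\dots,g_m(t,x)\}$, where the \emph{modes} $g_i:I\times H\to H$ are bounded and Lipschitz.

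\medskip
Data satisfying these four hypotheses are called \emph{admissible}. We also consider the following geometric conditions.

\medskip\noindent
$(\mathcal G_\alpha)$, $0<\alpha\le1$. One has $C(t)=\{x:G(t,x)\le0\}$, where $G:\R\times H\to\R$ satisfies the assumptions of Lemma \ref{lem-coco} and $\|\nabla_xG\|$ is bounded away from zero on each bounded subset of $\{(t,x)\in I\times H:G(t,x)=0\}$. By convention, $(\mathcal G_0)$ imposes nothing.

\medskip\noindent
$(\mathcal G_{\rm pl})$. One has $H=\R^2$ and $C(t)=S+c(t)$, where $S$ has no cusp and $c$ is absolutely continuous.

\begin{rem}
Take $C(t)=H$, $f_1=f_2=0$ and the constant relaxed solution. If $F=\{v,-v\}$ with $\|v\|=1$, the error with fewer than $N$ switchings is at least $(T-T_0)/(2N)$. So $1/N$ is the best possible order. If $F$ is an infinite orthonormal set, the error at time $T$ is at least $(T-T_0)/\sqrt N$. So no order better than $N^{-1/2}$ can hold for all the multimappings of \cite{HGT}, even without constraint. This is the reason for taking finitely many modes.
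\end{rem}

\subsection{Approximation theorem}

A \emph{control} is a measurable mapping $\lambda$ from $I$ into the unit simplex of $\R^m$. Its trajectory $x_\lambda$ and its reaction $\xi_\lambda(t)\in N_{C(t)}(x_\lambda(t))$ are defined by $x_\lambda(T_0)=x_0$ and
\begin{equation}\label{eq-control}
 -\dot x_\lambda=\xi_\lambda+f_1(t,x_\lambda)+\int_{T_0}^tf_2(t,s,x_\lambda(s))\,ds+\sum_{i=1}^m\lambda_i(t)g_i(t,x_\lambda)\quad\text{a.e.}
\end{equation}

\begin{proposition}\label{prop-basic}
For admissible data each control has a unique trajectory, and these trajectories are exactly the relaxed solutions. There are constants $r_0,\Phi$ and a function $\omega\in L^1(I)$ such that, for all controls $\lambda,\mu$, one has $\|x_\lambda\|_\infty\le r_0$, $\max\{\|\dot x_\lambda\|,\|\xi_\lambda\|\}\le\omega$ a.e., and
\begin{equation}\label{eq-L1}
 \|x_\lambda(t)-x_\mu(t)\|\le\Phi\int_{T_0}^t\|\lambda(s)-\mu(s)\|\,ds\quad\text{for all }t\in I.
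\end{equation}
\end{proposition}
\begin{proof}
We use \cite[Theorem 3.2]{HGT}, which rests on \cite{BHT}. It asserts that, for measurable mappings $z$ dominated by a fixed integrable function, \eqref{eq-P} with $z(t)$ in place of $F$ has a unique solution $\zeta_z$. Further, these solutions are uniformly bounded, their reactions are dominated by one integrable function, and $\|\zeta_z(t)-\zeta_{z'}(t)\|$ is at most a constant times $\int_{T_0}^t\|z-z'\|$.

Existence and uniqueness of $x_\lambda$ follow on replacing $f_1$ by $f_1+\sum\lambda_ig_i$. Since $x_\lambda=\zeta_z$ for $z=\sum\lambda_ig_i(\cdot,x_\lambda)$, we obtain the bounds, and Gronwall's lemma gives \eqref{eq-L1}. Finally, a relaxed solution $y$ equals $\zeta_z$ for some measurable selection $z$ of $\mathrm{co}\,F(\cdot,y(\cdot))$ (see \cite[Section 3.2]{HGT}), and Filippov's implicit function lemma provides measurable weights $\lambda_i$ for $z$.
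\end{proof}

Let $\mathcal U_N$ be the set of controls for which $I$ can be divided into at most $N$ intervals, on each of which the control equals one vertex of the simplex. Their trajectories solve \eqref{eq-P}. We define
\[
 d_N(y):=\inf_{\mu\in\mathcal U_N}\|x_\mu-y\|_\infty,\qquad
 \mathcal E_N:=\sup_\lambda d_N(x_\lambda).
\]

\begin{theorem}\label{theor-main}
For admissible data the following hold, with a constant $K$ independent of $N$.
\begin{enumerate}
\item[(a)] Under $(\mathcal G_\alpha)$ with $0\le\alpha\le1$, one has $\mathcal E_N\le KN^{-(1+\alpha)/2}$.
\item[(b)] Under $(\mathcal G_{\rm pl})$, one has $\mathcal E_N\le K/N$.
\end{enumerate}
\end{theorem}
\begin{proof}
Enlarge $\omega$ so that $\omega\ge\max\{1,L_1^{r_0},L_2^{r_0}\}$. In case (b) require also $\omega\ge\|\dot c\|$ and put $\alpha:=1$. Since $\mathcal E_N\le2r_0$, we may assume that $N$ is large. Put $n:=\lfloor N/(2m)\rfloor$ and $h:=\|\omega\|_{L^1}/n\le1$, and choose $T_0=t_0<\dots<t_n=T$ with $\int_{t_j}^{t_{j+1}}\omega=h$. Each of these intervals has length at most $h$, and on it every trajectory moves by at most $h$.

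Fix a control $\lambda$ and put $y:=x_\lambda$, $\eta:=\xi_\lambda$. We construct $\mu\in\mathcal U_N$ on one interval after another; this makes sense because, by \eqref{eq-L1}, $x_\mu(t)$ depends only on the past of $\mu$. We write $x:=x_\mu$, $\xi:=\xi_\mu$. The letter $K$ denotes constants which depend only on the data.

\medskip\noindent
\textbf{Step 1. A family of continuations.}
Suppose that $\mu$ is defined up to $a:=t_j$. Put $b:=t_{j+1}$ and
\[
 D:=h+\max_{[T_0,a]}\|x-y\|,\qquad v_i:=g_i(a,y(a)),\qquad \tau_i:=\int_a^b\lambda_i.
\]
Consider any vertex-valued continuation of $\mu$ to $[a,b]$ which uses the mode $i$ for a total time $\tau_i$, $i=1,\dots,m$. On $[a,b]$ set
\[
 w(t):=\sum_{i=1}^m v_i\int_a^t(\lambda_i-\mu_i),\qquad e:=x-y-w.
\]
Then $w(a)=w(b)=0$, and $\|x-y\|\le2D$ on $[T_0,b]$. Subtracting the equations \eqref{eq-control} for $x$ and $y$ and using the Lipschitz properties of $f_1$, $f_2$ and the $g_i$, we obtain
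\begin{equation}\label{eq-e}
 \dot e=\eta-\xi+\rho,\qquad \|\rho\|\le K\omega D,\qquad \|w\|\le Kh,\qquad\|e\|\le KD.
\end{equation}
Our aim is to find a continuation with at most $2m$ pieces such that
\begin{equation}\label{eq-goal}
 \|e(b)\|^2\le\max\{\|e(a)\|^2,M^2h^2\}+KhQ,\qquad Q:=D^2+h^{1+\alpha},
\end{equation}
where $M\ge1$ depends only on the data.

Let $\nu\in H$ be a vector, to be chosen later from $x(a)$ and $y(a)$. Number the modes so that $\langle\nu,v_1\rangle\le\dots\le\langle\nu,v_m\rangle$. For $\theta\in[0,1]$, let $\mu^\theta$ first use the modes $1,\dots,m$ for the times $\theta\tau_1,\dots,\theta\tau_m$, and then the modes $m,\dots,1$ for the times $(1-\theta)\tau_m,\dots,(1-\theta)\tau_1$. The mapping $\theta\mapsto\mu^\theta$ is continuous in $L^1$. By \eqref{eq-L1}, the trajectory depends continuously on $\theta$ in the uniform norm.

Among the vectors $(u_i)$ with $0\le u_i\le\tau_i$ and $\sum u_i=t-a$, the sum $\sum\langle\nu,v_i\rangle u_i$ is least for $u=\int_a^t\mu^1$ and greatest for $u=\int_a^t\mu^0$. Since $\int_a^t\lambda$ is such a vector, we have on $[a,b]$
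\begin{equation}\label{eq-sign}
 \langle\nu,w\rangle\ge0\ \text{ for }\theta=1,\qquad \langle\nu,w\rangle\le0\ \text{ for }\theta=0.
\end{equation}

\medskip\noindent
\textbf{Step 2. Choice of $\theta$.}
Suppose that to each $\theta$ corresponds an absolutely continuous function $\sigma=\sigma_\theta:[a,b]\to\R$ such that $\theta\mapsto\sigma_\theta(b)$ is continuous and, a.e.\ on $[a,b]$,
\begin{align}
 \frac d{dt}\big(\|e\|^2-\sigma^2\big)&\le K\omega Q,\label{eq-A}\\
 \frac d{dt}\|e\|^2&\le K\omega Q\qquad\text{wherever }\ \sigma\langle\nu,w\rangle\ge0.\label{eq-B}
\end{align}
We claim that \eqref{eq-goal} then holds for some $\theta$.

For $\theta=1$, the derivative of $\|e\|^2-(\sigma^-)^2$ is at most $K\omega Q$. This is \eqref{eq-A} where $\sigma<0$, and it follows from \eqref{eq-sign} and \eqref{eq-B} where $\sigma\ge0$. If $\sigma_1(b)\ge0$, integration gives \eqref{eq-goal}. In the same way the function $\|e\|^2-(\sigma^+)^2$ gives \eqref{eq-goal} for $\theta=0$ if $\sigma_0(b)\le0$. In the remaining case $\sigma_1(b)<0<\sigma_0(b)$, so $\sigma_\theta(b)=0$ for some $\theta$. For this $\theta$, integration of \eqref{eq-A} gives \eqref{eq-goal}.

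\medskip\noindent
\textbf{Step 3. Proof of \eqref{eq-goal} in case (a).}
If $\alpha=0$, then \eqref{eq-prox} and \eqref{eq-e} give
\[
 \langle\dot e,e\rangle\le\frac{\omega}{R}\|x-y\|^2+2\omega\|w\|+K\omega D^2\le K\omega Q,
\]
so any of the continuations $\mu^\theta$ is suitable.

Let $\alpha>0$, and put $X:=(t,x(t))$, $Y:=(t,y(t))$. Let $\delta>0$ be a lower bound for $\|\nabla_xG\|$ on the zero set of $G$ in $I\times B[0,r_0]$. The reactions have the form
\[
 \xi=k\nabla_xG(X),\qquad\eta=l\nabla_xG(Y),\qquad 0\le k,l\le\omega/\delta,
\]
with $kG(X)=lG(Y)=0$. Choose $\nu\ne0$ with $\|\nu-\nabla_xG(Y(a))\|\le h$, and put
\[
 \Theta:=D+h^\alpha+\|\nabla G(X(a))-\nabla G(Y(a))\|.
\]
The H\"older continuity of $\nabla G$ gives, on $[a,b]$,
\begin{gather}
 \|\nabla G(X)-\nabla G(Y)\|+\|\nabla_xG(X)-\nu\|+\|\nabla_xG(Y)-\nu\|\le K\Theta,\label{eq-Th1}\\
 \Theta\le\|\nabla G(X)-\nabla G(Y)\|+K(D+h^\alpha).\label{eq-Th2}
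\end{gather}
Define
\[
 \Delta:=G(X)-G(Y),\qquad s(t):=\Delta(a)+\|\nu\|^2\int_a^t(l-k),\qquad\sigma:=s/\|\nu\|.
\]
By \eqref{eq-Th1}, $\dot\Delta$ differs from $\langle\nu,\dot x-\dot y\rangle$ by at most $K\omega\Theta$. By \eqref{eq-e} and \eqref{eq-Th1}, the latter differs from $\langle\nu,\dot w\rangle+(l-k)\|\nu\|^2$ by at most $K\omega\Theta$. Integrating, and using $\|w\|\le Kh$ with \eqref{eq-Th1} once more, we find a constant $K_1$ such that
\begin{equation}\label{eq-eps}
 |\Delta-s-\langle u,w\rangle|\le\epsilon:=K_1h\Theta
 \quad\text{for }u\in\{\nu,\nabla_xG(X),\nabla_xG(Y)\}.
\end{equation}
Apply Lemma \ref{lem-coco} with $r=2K_1h$, which is at most $1$ for large $N$. Together with \eqref{eq-Th2} and $h\le D$, it gives
\[
 \min\{\mathcal B(X,Y),\mathcal B(Y,X)\}\ge2\epsilon-KQ.
\]
As $X-Y=(0,e+w)$, we deduce from \eqref{eq-eps} that
\begin{align*}
 \langle\nabla_xG(X),e\rangle&=\Delta+\mathcal B(X,Y)-\langle\nabla_xG(X),w\rangle\ge s+\epsilon-KQ,\\
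 \langle\nabla_xG(Y),e\rangle&=\Delta-\mathcal B(Y,X)-\langle\nabla_xG(Y),w\rangle\le s-\epsilon+KQ.
\end{align*}
Consequently, by \eqref{eq-e},
\begin{equation}\label{eq-key}
 \langle\dot e,e\rangle\le l(s-\epsilon)-k(s+\epsilon)+K\omega Q.
\end{equation}
Since $\sigma\dot\sigma=(l-k)s$, this implies \eqref{eq-A}.

To check \eqref{eq-B}, suppose first that $s\ge0$ and $\langle\nu,w\rangle\ge0$. If $l>0$, then $G(Y)=0$, so $\Delta\le0$, and \eqref{eq-eps} gives $s\le\epsilon$. Hence the first two terms on the right of \eqref{eq-key} are nonpositive. Suppose next that $s\le0$ and $\langle\nu,w\rangle\le0$. If $k>0$, then $\Delta\ge0$, and \eqref{eq-eps} gives $s\ge-\epsilon$. The same two terms are again nonpositive. This proves \eqref{eq-B}.

It remains to see that $\int_a^bk$, and hence $\sigma_\theta(b)$, is continuous in $\theta$. By \eqref{eq-control}, the primitive of $\xi$ depends continuously on $\theta$ in the uniform norm. Since $\|\xi\|\le\omega$, approximation by step functions shows that $\int_a^b\langle\xi,\chi\rangle$ is continuous in $\theta$ for each continuous $\chi:[a,b]\to H$. Now
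\[
 k=\Big\langle\xi,\frac{\nabla_xG(X)}{\max\{\delta^2,\|\nabla_xG(X)\|^2\}}\Big\rangle,
\]
and the second factor is continuous in $t$ and depends continuously on $\theta$ in the uniform norm. The continuity follows, and Step 2 applies.

\medskip\noindent
\textbf{Step 4. Proof of \eqref{eq-goal} in case (b).}
The points $p(t):=x(t)-c(t)$ and $q(t):=y(t)-c(t)$ belong to the compact set $S_0:=S\cap B[0,r_0+\|c\|_\infty]$. On $[a,b]$ they move by at most $2h$, and $\|w\|\le Kh$. Hence there is a constant $M_0$ such that, if $\ell:=\|e(a)\|\ge M_0h$, Lemma \ref{lem-plane} applies with $p_0=p(a)$, $q_0=q(a)$ throughout $[a,b]$, for every continuation.

In this situation take the vector $\nu$ of that lemma and put $\sigma:=\langle\nu,e\rangle$. Then $\sigma_\theta(b)$ is continuous in $\theta$, and
\[
 \frac12\frac d{dt}\big(\|e\|^2-\sigma^2\big)=\langle\dot e,e-\sigma\nu\rangle.
\]
As $\ell\le D$, the inequalities \eqref{eq-pl1}, \eqref{eq-pl2} and \eqref{eq-e} give \eqref{eq-A} and \eqref{eq-B}, so Step 2 applies.

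If $\ell<M_0h$, every continuation satisfies $\|e(b)\|\le(M_0+2)h$. Thus \eqref{eq-goal} holds with $M:=M_0+2$.

\medskip\noindent
\textbf{Step 5. Conclusion.}
The control so constructed has at most $2mn\le N$ pieces. Put
\[
 A_j:=\max\Big\{M^2h^2,\ \max_{i\le j}\|x(t_i)-y(t_i)\|^2\Big\}.
\]
On the interval $[t_j,t_{j+1}]$ we have $D\le\sqrt{A_j}+3h\le4\sqrt{A_j}$. Since $e=x-y$ at both ends, \eqref{eq-goal} gives
\[
 A_{j+1}\le(1+Kh)A_j+Kh^{2+\alpha}.
\]
As $A_0=M^2h^2$ and $nh=\|\omega\|_{L^1}$, it follows that $A_n\le Kh^{1+\alpha}$. Finally, $\|x-y\|_\infty\le\sqrt{A_n}+2h\le KN^{-(1+\alpha)/2}$.
\end{proof}

\subsection{Optimality of the exponents}

For $\alpha\in[0,1]$ put
\[
 \phi(x_1,x_2):=\big(x_1^4+|x_2|^{2+2\alpha}\big)^{1/2},\qquad
 S_\alpha:=\{x\in\R^3:x_3\ge\phi(x_1,x_2)\}.
\]
The function $\phi$ is convex, being the Euclidean norm of a pair of nonnegative convex functions.

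\begin{theorem}\label{theor-sharp}
For each $\alpha\in[0,1]$, the fixed convex set $C(t)\equiv S_\alpha$ satisfies $(\mathcal G_\alpha)$. Moreover, for some $c>0$, the following hold with $m=2$ and $f_2=0$.
\begin{enumerate}
\item[(a)] There are admissible data for which $\mathcal E_N\ge cN^{-(1+\alpha)/2}$ for all $N\ge1$.
\item[(b)] There are admissible data, with $F$ constant, and a single relaxed solution $y$ for which $d_N(y)\ge cN^{-(1+\alpha)/2}(\log N)^{-4}$ for all $N\ge2$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Step 1. Regularity.}
Away from the origin $\phi$ is of class $C^2$, and its partial derivatives satisfy
\[
 \phi_1=2x_1^3/\phi,\qquad|\phi_1|\le2|x_1|,\qquad|\phi_2|\le2|x_2|^\alpha.
\]
Let $\alpha>0$. Then $\phi$ is $C^1$ everywhere. The identity $\phi(r^{1/2}x_1,r^{1/(1+\alpha)}x_2)=r\phi(x_1,x_2)$ shows that
\[
 |\phi_{11}|\le K,\qquad|\phi_{12}|\le K\phi^{\frac{\alpha-1}{2(1+\alpha)}},\qquad|\phi_{22}|\le K\phi^{\frac{\alpha-1}{1+\alpha}}.
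\]
Since $\phi\ge\max\{x_1^2,|x_2|^{1+\alpha}\}$, we get $\|\partial_i\nabla\phi\|\le K|x_i|^{\alpha-1}$ on bounded sets for $i=1,2$. Integration along segments parallel to the axes shows that $\nabla\phi$ is $\alpha$-H\"older on bounded sets. So $(\mathcal G_\alpha)$ holds with $G=\phi-x_3$.

\medskip\noindent
\textbf{Step 2. A drift which no switching can cancel.}
Put
\[
 f(x):=(-2x_1,0,1),\qquad v:=(0,3,0),\qquad a_r:=(r,0,r^2),\qquad c_0:=1/400.
\]
Since $S_\alpha\subset\{x_3\ge x_1^2\}$, we have $-f(a_r)\in N_{S_\alpha}(a_r)$ for every $r$.

Let $J$ be a compact interval of length $L\in\,]0,1]$, divided into at most $N$ pieces. Let $x$ satisfy $-\dot x\in N_{S_\alpha}(x)+f(x)\pm v$ on $J$, the sign being constant on each piece. We claim that
\begin{equation}\label{eq-drift}
 \max_J\|x-a_r\|>c_0rL\qquad\text{whenever }\ r>0,\ \ Nr^{2/(1+\alpha)}\le c_0L.
\end{equation}
Suppose not. The condition on $r$ implies $r\le1/20$. On $J$ we have $r/2\le x_1\le2r$ and $|x_2|\le1$, so $0\le\phi_1\le2x_1\le1/5$ and $|\phi_2|\le2$. With $u=\pm3$ and a multiplier $k\ge0$, the inclusion reads
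\[
 \dot x_1=2x_1-k\phi_1,\qquad\dot x_2=u-k\phi_2,\qquad\dot x_3=k-1.
\]
At almost every time with $k>0$, the function $\phi(x_1,x_2)-x_3$ takes its maximum value $0$ and has zero derivative. At these times
\[
 k=\frac{1+2x_1\phi_1+u\phi_2}{1+\phi_1^2+\phi_2^2},\qquad
 \dot x_2=\frac{u(1+\phi_1^2)-\phi_2(1+2x_1\phi_1)}{1+\phi_1^2+\phi_2^2}.
\]
It follows that a.e.\ on $J$ we have $k\le4$ and $|\dot x_2|\ge1/6$, and that $\dot x_2$ has the sign of $u$.

Let $J'$ be the set of times at which $|x_2|<(2r)^{2/(1+\alpha)}$. As $x_2$ is monotone on each piece, the measure of $J'$ is at most $12N(2r)^{2/(1+\alpha)}\le48c_0L$. The equation for $x_3$ gives $\int_Jk\ge L-2c_0rL$. Therefore
\[
 \int_{J\setminus J'}k\ge(1-193c_0)L\ge L/2.
\]
Now consider $V:=\frac12\log x_1+x_3$. We have
\[
 \dot V=k\big(1-x_1^2/\phi\big)\ge0.
\]
On $J\setminus J'$ we have $|x_2|^{1+\alpha}\ge4r^2\ge x_1^2$, so $\phi\ge\sqrt2x_1^2$ and $\dot V\ge k/4$. Thus $V$ increases by at least $L/8$ on $J$. But the bound $\|x-a_r\|\le c_0rL$ limits its oscillation to $2c_0L+2c_0rL<L/8$. This contradiction proves \eqref{eq-drift}.

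\medskip\noindent
\textbf{Step 3. Proof of (a).}
Take $I=[0,3]$, $x_0=0$, $f_1=f$ and $F=\{g,-g\}$, where
\[
 g(t,x):=(1-t)^+\big(1,0,2\min\{|x_1|,1\}\big)+\min\{(t-1)^+,1\}\,v.
\]
For $0<r\le1/2$ put $y(t):=a_{\varrho(t)}$ with $\varrho(t):=r-r((1-t)^+)^2$. Then $\dot y=2r\,g(t,y)$ on $[0,1]$, and $y=a_r$ on $[1,3]$. So $y$ is a relaxed solution, with reaction $-f(y)$. On $J=[2,3]$ the modes are $\pm v$. Choosing $r=(c_0/N)^{(1+\alpha)/2}$ in \eqref{eq-drift} gives $\mathcal E_N\ge c_0r$.

\medskip\noindent
\textbf{Step 4. Proof of (b).}
Let $\varrho:[0,3]\to[0,1/2]$ take successively the values $2^{-j}$, $j\ge1$, on intervals $J_j$ of length $j^{-2}$. Let it decrease with unit speed between these intervals and vanish after them. Put $y(t):=a_{\varrho(t)}$ and
\[
 x_0:=y(0),\qquad f_1(t,x):=f(x)-\dot y(t),\qquad F:=\{v,-v\}.
\]
These data are admissible, $y$ is a relaxed solution, and $f_1=f$ a.e.\ on each $J_j$. Given $N\ge2$, let $j$ be the least index with $N2^{-2j/(1+\alpha)}\le c_0j^{-2}$. Then $2\le j\le K\log N$, and minimality gives $2^{1-j}\ge c_0j^{-2}N^{-(1+\alpha)/2}$. By \eqref{eq-drift} on $J_j$,
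\[
 d_N(y)\ge c_02^{-j}j^{-2}\ge\tfrac12c_0^2\,j^{-4}N^{-(1+\alpha)/2}.\qedhere
\]
\end{proof}

\subsection{Characterization in the plane}

We now show that the assumption on cusps in Theorem \ref{theor-main}(b) is necessary.

\begin{theorem}\label{theor-cusp}
Let $S\subset\R^2$ be a nonempty prox-regular set which is the closure of its interior. The following are equivalent.
\begin{enumerate}
\item[(a)] The set $S$ has no cusp.
\item[(b)] For all admissible data with $C(t)\equiv S$, one has $\mathcal E_N=O(1/N)$.
\item[(c)] For all such data and every relaxed solution $y$, one has $d_N(y)=O(1/N)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{theor-main}(b) shows that (a) implies (b), which clearly implies (c). Suppose that $S$ has a cusp, and describe $S$ near it as in Theorem \ref{theor-RZ}. We will contradict (c).

Put $W:=\psi_+-\psi_-$. Since $0$ is a limit of interior points, we may assume, after a reflection, that $W$ does not vanish identically on any interval $[0,\varepsilon]$. Choose $\kappa\ge6$ such that $\psi_+(s)-\kappa s^2/2$ is concave and $\psi_-(s)+\kappa s^2/2$ is convex. The one-sided derivatives of $\psi_\pm$ tend to $0$ as $s\downarrow0$. We work in a neighborhood of $0$ where they lie in $[-1,1]$ and where the description of $S$ is valid.

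\medskip\noindent
\textbf{Step 1. The drift in a narrow channel.}
Let $s>0$ be a small point of differentiability of $\psi_\pm$ with $W'(s)>0$. Put
\[
 \vartheta:=\frac{W'(s)}4,\qquad\gamma:=\frac{\psi_+'(s)+\psi_-'(s)}2,\qquad v:=(-\gamma,1),\qquad\tau:=(1,\gamma).
\]
Since $W'(s)\le2\kappa s$, the interval $P:=\,]s-\vartheta/\kappa,s[$ lies in $]0,s[$. By the choice of $\kappa$, on $P$ the one-sided derivatives of $\psi_+$ are at least $\gamma+\vartheta$, and those of $\psi_-$ are at most $\gamma-\vartheta$. In particular $W>0$ on $P$.

Let $U:=\{x:x_1\in P,\ \psi_-(x_1)\le x_2\le\psi_+(x_1)\}$. The bounds on the derivatives have two consequences. First, the oscillation of $\langle\cdot,v\rangle$ on $U$ is at most $W(s)$. Second, a normal $\xi$ to $S$ at a point of $U$ is a nonnegative multiple either of $(-p,1)$ with $\gamma+\vartheta\le p\le1$, or of $(p,-1)$ with $-1\le p\le\gamma-\vartheta$. In both cases
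\begin{equation}\label{eq-wedge}
 -\langle\xi,\tau\rangle\ge\frac\vartheta2|\langle\xi,v\rangle|.
\end{equation}

Let $a\in U$ lie above the midpoint of $P$. Let $J$ be a compact interval of length $L\in\,]0,1]$, divided into at most $N$ pieces. Let $x$ satisfy $\dot x=-\xi\pm v$ with $\xi\in N_S(x)$ on $J$, the sign being constant on each piece. We claim that
\begin{equation}\label{eq-cusp}
 \max_J\|x-a\|\ge\frac{\vartheta L}{2\kappa}=\frac{W'(s)L}{8\kappa}\qquad\text{whenever }\ NW(s)\le L/2.
\end{equation}
Otherwise $x$ stays in $U$, and the oscillation of $\langle x,\tau\rangle$ on $J$ is at most $\sqrt2\vartheta L/\kappa<\vartheta L/4$. On a piece of length $L'$ we have $\int|\langle\xi,v\rangle|\ge L'\|v\|^2-W(s)$. Summing over the pieces gives $\int_J|\langle\xi,v\rangle|\ge L/2$. Since $v\perp\tau$, \eqref{eq-wedge} shows that $\langle x,\tau\rangle$ increases by at least $\vartheta L/4$. This contradiction proves \eqref{eq-cusp}.

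\medskip\noindent
\textbf{Step 2. Construction of the relaxed solution.}
The quotient $W'/W$, taken at the points where $\psi_\pm$ are differentiable and $W>0$, is unbounded above on every interval $]0,\varepsilon[$. Indeed, $W'=0$ a.e.\ on $\{W=0\}$, so an upper bound would give $W\equiv0$ on $[0,\varepsilon]$ by Gronwall's lemma. Put $L_j:=2^{-j}$, $j\ge1$. We can therefore choose points $s_j$ as in Step 1, with associated $\gamma_j$ and $P_j$, such that
\[
 W'(s_j)\ge j4^jW(s_j)>0,\qquad \max\{s_j,|\gamma_j|,4W(s_j)\}\le L_j.
\]
In $I=[0,2]$ place successive intervals $J_j$ of length $L_j$, each followed by a gap of the same length. Let $\varrho$ and $\gamma$ be the continuous functions on $I$ which are affine on the gaps and which equal, on $J_j$, the midpoint of $P_j$ and $\gamma_j$ respectively. Both are Lipschitz. Put $y:=(\varrho,\psi_+(\varrho))$ and
\[
 x_0:=y(0),\qquad f_1(t,x):=-\dot y(t),\qquad f_2:=0,\qquad F(t,x):=\{\pm(-\gamma(t),1)\}.
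\]
These data are admissible, and $y$ is a relaxed solution with zero reaction. Let $N_j:=\lfloor L_j/(2W(s_j))\rfloor\ge L_j/(4W(s_j))$. Applying \eqref{eq-cusp} on $J_j$, we get
\[
 N_j\,d_{N_j}(y)\ge\frac{L_j^2\,W'(s_j)}{32\kappa\,W(s_j)}\ge\frac{j}{32\kappa}.
\]
Hence (c) fails.
\end{proof}

\begin{rem}
(a) The assumption that $S$ is the closure of its interior cannot be dropped. Every point of a straight line is a cusp in our sense, yet on a line \eqref{eq-P} reduces to an unconstrained scalar inclusion, whose rate is $1/N$.

(b) A planar cusp can produce the worst possible order. Take
\[
 S=\{x\in\R^2:0\le x_1\le1,\ |x_2|\le x_1^2\},
\]
with $I=[0,3]$, $x_0=0$, $f_1=f_2=0$ and $F=\{\pm((1-t)^+,\min\{(t-1)^+,1\})\}$. A relaxed solution can reach any point $(r,0)$ with $0\le r\le1/2$ and rest there during $J=[2,3]$. Here $\gamma=0$ and $W(s)=2s^2$, so \eqref{eq-cusp} with $s=1/(2\sqrt N)$ gives $\mathcal E_N\ge cN^{-1/2}$ for large $N$.
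\end{rem}

Theorem \ref{theor-main} also bounds the gap between switched and relaxed optimal control problems for \eqref{eq-P}. If a cost $\mathcal J$ is $\Lambda$-Lipschitz on $\mathcal C(I,H)$, then
\[
 0\le\inf_{\mu\in\mathcal U_N}\mathcal J(x_\mu)-\inf_\lambda\mathcal J(x_\lambda)\le\Lambda\,\mathcal E_N.
\]
For the tracking cost $\mathcal J=\|\cdot-y\|_\infty$ of a relaxed solution $y$, this gap equals $d_N(y)$. By Theorems \ref{theor-sharp}(b) and \ref{theor-cusp}, the exponent $(1+\alpha)/2$ and the planar condition on cusps are therefore optimal for the values of control problems as well.

\end{document}
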